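# Cubic onset of multistability in random replicators with Gaussian traits or Gaussian couplings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Systems of $N$ replicators with symmetric random couplings are expected to have exponentially many stable states once the co-operation pressure $u$ falls below a critical value $u^\star$. We prove this in an interval immediately below the continuous transition, for Hebbian couplings built from $\alpha N$ Gaussian traits with $\alpha>1/2$, and for Gaussian couplings. With probability tending to one, the logarithm of the number of stable states lies between two explicit positive multiples of $N(u^\star-u)^3$. For $u\ge u^\star$ it is at most $o(N)$. The states we construct have a stability gap, are surrounded by extensive barriers, and survive all perturbations of the couplings that are small in operator norm. In particular, exponential multistability persists in this interval under sufficiently weak dilution of arbitrary symmetry.

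## 1. Introduction

Replicator equations describe competing species in ecology and competing strategies in game theory [1]. Diederich and Opper [2,3] showed that the model with Gaussian random couplings can be analysed by spin-glass methods. They found a transition, as the self-interaction $u$ is lowered, into a phase in which the final state depends on the initial one. Replica symmetry is broken in this phase [4].

Hebbian couplings, determined by the traits of the species, were treated with replicas in [5] and dynamically by Galla [6]. If the number $\alpha$ of traits per species exceeds $1/2$, the transition is continuous and is marked by an onset of memory at finite integrated response. The same kind of transition occurs in symmetric Lotka–Volterra systems [7,8].

These calculations locate the point at which the ergodic solution fails. The usual explanation of the failure is that exponentially many stable states appear there [2,3,6,8]. Biroli, Bunin and Cammarota [8] predict an exponential rate that vanishes at the transition, and describe the states as all being marginally stable. For asymmetrically diluted Hebbian couplings, no phase with many fixed points is expected in [6].

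Testing this picture requires the *typical* number of *stable* states, which an average over the disorder does not give. Typical counts have been studied non-rigorously with replicas, for non-reciprocal ecosystems [9] (see also [10]) and for the related spin-glass problem of Bray and Moore [11,12]. Rigorous work includes the convex regime of Lotka–Volterra systems [13] and second-moment counts for spherical spin glasses [14,15]. We know of no proof that the typical number of stable states is exponential next to the continuous transition.

In this paper we give such a proof and show that the rate grows as $(u^\star-u)^3$. We first construct a *centre*, which approximately solves a smoothed version of the fixed-point equations. We then count stable states at distance of order $u^\star-u$ from it. Only the species close to extinction make this local problem non-linear, so the first two moments of the count can be expanded explicitly.

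Conditioning a second moment on an iteratively constructed point is due to Bolthausen [16] and to Ding and Sun [17]. Strengthening a second-moment bound by concentration goes back to Frieze [18]. Our estimate for pairs of states plays the role that [15] plays on the sphere.

Section 2 states the result, and section 3 proves the upper bounds. Sections 4–7 prove the lower bound and discuss dilution. The traits are Gaussian throughout, whereas those of [6] are binary.

## 2. Model definitions and main result

We write $\langle x,y\rangle=N^{-1}\sum_i x_iy_i$ and $\|x\|^2=\langle x,x\rangle$, whatever the length of the vectors. For matrices $\|\cdot\|$ is the operator norm. The concentrations evolve on the simplex $\{x\ge0,\ \langle x,1\rangle=1\}$ according to
$$\dot x_i=-x_i\big[(Jx)_i-\langle x,Jx\rangle\big].$$
We consider two ensembles, with $u>0$.

* **(H)** $J=G^TG-\kappa$, where $\kappa=\alpha-2u$ and $G_{\mu i}=\xi_i^\mu/\sqrt N$. The traits $\xi_i^\mu$, $\mu\le P$, are independent standard Gaussians, and $P/N\to\alpha>1/2$.
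* **(G)** $J=2u+W$, where $W$ is a GOE matrix with off-diagonal variance $1/N$.

In both cases $J_{ii}=2u+o(1)$.

A point $x$ of the simplex is a *stable state* if
$$Jx=\lambda+y,\qquad y\ge0,\qquad x_iy_i=0\ \text{ for all } i \tag{1}$$
for some scalar $\lambda$, and if $\langle w,Jw\rangle>0$ for every non-zero $w$ of zero sum supported on $\{i:y_i=0\}$. It has *gap* $\gamma$ if $\langle w,Jw\rangle\ge\gamma\|w\|^2$ for these $w$. For any real matrix $J$ such a state is evolutionarily stable, and hence asymptotically stable [1]. Each support carries at most one stable state. We denote their number by $\mathcal N$.

Define, taking $\kappa>0$ in (H),
$$\text{(H):}\quad \phi_c=(\sqrt\alpha-\sqrt\kappa)^2,\quad k=\sqrt{\kappa/\alpha};\qquad\quad \text{(G):}\quad \phi_c=u^2,\quad k=1 .$$
The transition found in [2,5,6] lies at $\phi_c=1/2$. This means $u^\star=\sqrt{\alpha/2}-1/4$ in (H) and $u^\star=1/\sqrt2$ in (G). We measure the distance from it by
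$$\varepsilon=\tfrac12-\phi_c ,$$
which is asymptotically a positive multiple of $u^\star-u$.

Below, "w.h.p." and $o(1)$ refer to $N\to\infty$ at fixed $u$. Constants in $O(\cdot)$ depend only on $\alpha$. We write $o_\iota(1)$ for a quantity that vanishes with an auxiliary parameter $\iota$.

**Theorem.** *Consider* (H) *with fixed $\alpha>1/2$, or* (G).

(i) *If $u\ge u^\star$, then $\mathcal N\le e^{o(N)}$ w.h.p.*

(ii) *There are $\varepsilon_0,C>0$ such that for each $0<\varepsilon<\varepsilon_0$, w.h.p.,*
$$\frac{\varepsilon^3}{36k^2}-C\varepsilon^{7/2}\ \le\ \frac1N\log\mathcal N\ \le\ \frac{\varepsilon^3}{6k^2}+C\varepsilon^4 .\tag{2}$$

(iii) *For each such $\varepsilon$ there is $\gamma_0>0$ for which the following holds w.h.p. Every real matrix $\tilde J$ with $\|\tilde J-J\|\le\gamma_0$, symmetric or not, has a family of stable states whose size obeys the lower bound in* (2). *They are at mutual distance at least $\gamma_0$ and have gap $\gamma_0$. Each of them satisfies*
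$$\langle x'-x,\tilde Jx'\rangle\ge\gamma_0\|x'-x\|^2 \tag{3}$$
*for all $x'$ in the simplex with $\|x'-x\|\le\gamma_0$.*

For symmetric couplings, (1) and (3) show that each of these states is enclosed by a barrier of order $N$ in the Lyapunov function $\sum_{ij}\tilde J_{ij}x_ix_j$.

## 3. Random matrix estimates and the upper bound

### 3.1. A common description of the two ensembles

For $b>0$ put
$$\text{(H):}\quad\chi(b)=\frac{\alpha}{b+\kappa}-1,\quad v(b)=\frac{(b+\kappa)^2}{\alpha};\qquad\quad\text{(G):}\quad\chi(b)=2u-b,\quad v(b)=1 .$$
Here $b$ plays the role of an effective self-interaction and $\chi$ that of a response. Define also
$$R(b)=b-\chi(b)v(b),\qquad I(b)=\int_{2u}^b\chi,\qquad D_\phi(b)=\phi\log b-I(b).$$

The function $R$ equals $v-\kappa$ in (H) and $2b-2u$ in (G), so it is increasing. Moreover $(b\chi)'=-R/v$. Thus $b\chi(b)$ is maximal at the zero $b_c$ of $R$. One checks that the maximum is $\phi_c$ and that $R'(b_c)=2k$. For $b=b_c(1-t)$,
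$$b\chi(b)=\phi_c\big(1-kt^2+O(t^3)\big),\qquad b^2/v(b)=\phi_c\big(1-2kt+O(t^2)\big).\tag4$$

We write $v_c=v(b_c)=b_c^2/\phi_c$. For $\phi\le\phi_c$ we let $b_\phi\ge b_c$ solve $b\chi(b)=\phi$. Note that $D_\phi'(b)=(\phi-b\chi(b))/b$. Finally, $g_A$ is the centred normal density of variance $A$, and $g=g_1$.

**Lemma 1.** (a) *W.h.p. $\|J\|$ is bounded, and for all sets $S$ simultaneously the eigenvalue counting measure of the submatrix $J_S$, divided by $N$, is within $o(1)$ of a deterministic measure depending on $\phi=|S|/N$. For $\phi\le\phi_c$ this measure lives on $[0,\infty)$, and the integral of $\log$ against it is $D_\phi(b_\phi)$. For $\phi>\phi_c$ it charges $(-\infty,0)$.*

(b) *Take one or two pairs of vectors $(X_l,Y_l)$ of bounded norm with*
$$\langle X_l,X_{l'}\rangle=Q_l\delta_{ll'}+o(1),\qquad \langle X_l,Y_{l'}\rangle=Q_lR(b_l)\delta_{ll'}+o(1),$$
*where $Q_l,b_l$ lie in a compact subset of $(0,\infty)$. The density of $(JX_l)_l$ at $(Y_l)_l$ is*
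$$e^{o(N)}\prod_l\Big[e^{NI(b_l)}\prod_i g_{v(b_l)Q_l}(b_lX_{l,i}-Y_{l,i})\Big].$$
*For two pairs the density is taken on the hyperplane $\langle X_1,Y_2\rangle=\langle X_2,Y_1\rangle$.*

(c) *Fix an orthogonal projection $\Pi$, a compact subset of the unit ball and a continuous function $f$ on it. Let $\zeta'$ be a standard Gaussian vector. A deterministic lower bound that holds w.h.p. for*
$$\min_w\big[2b_c\|\Pi w\|^2-2\sqrt{v_c}\,\|\Pi w\|\langle\zeta',\Pi w\rangle+f(w)\big]$$
*also holds w.h.p., up to $o(1)$, for $\min_w[\langle\Pi w,J\Pi w\rangle+f(w)]$.*

*Proof.* (a) The measures are shifted Marchenko–Pastur or semicircle laws. A deviation of fixed size has probability $e^{-cN^2}$ [19], so a union bound over $S$ applies. For $\phi<\phi_c$ the integral of $1/t$ is $\chi(b_\phi)$. Integrating this identity in $2u$ from $+\infty$ gives the logarithmic integral.

(b) Let $\|X\|=1$. In (H), $N(\langle X,JX\rangle+\kappa)$ is chi-squared with $P$ degrees of freedom. In (G), $\langle X,JX\rangle$ is normal with mean $2u$ and variance $2/N$. Given $\langle X,JX\rangle=R(b)$, the component of $JX$ orthogonal to $X$ is Gaussian with variance $v(b)$ per coordinate. Multiply the two densities and use
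$$\|Y-R(b)X\|^2=\|bX-Y\|^2-\chi(b)^2v(b)^2 .$$
For two vectors, the $2\times2$ compression of $J$ is a shifted Wishart or GOE matrix, and the remainder is again conditionally Gaussian. The exponential rate is continuous in the overlaps, and is additive when these are diagonal.

(c) In (H), use $\|G\Pi w\|^2\ge2\langle q,G\Pi w\rangle-\|q\|^2$ for $\|q\|=\sqrt\kappa\|\Pi w\|$, and apply Gordon's min–max inequality [20]. Here $v_c=\kappa$ and $b_c=\sqrt{\alpha\kappa}-\kappa$.

In (G), add an independent $N(0,2/N)$ multiple of $\|\Pi w\|^2$ and apply Slepian's inequality. The covariances are ordered because $\langle w,w'\rangle^2+\|w\|^2\|w'\|^2\ge2\|w\|\|w'\|\langle w,w'\rangle$, with equality for $w=w'$. ∎

### 3.2. Upper bound

Apply Lemma 1(c) to non-negative unit vectors, as in [21]. W.h.p. they all satisfy
$$\langle x,Jx\rangle\ge2b_c\big(1-(2\phi_c)^{-1/2}\big)-o(1).$$
Define $b$ by $R(b)=\langle x,Jx\rangle$. Then $b\ge b_c-o(1)$ if $u\ge u^\star$, and $b\ge b_c(1-\varepsilon/k-O(\varepsilon^2))$ if $\varepsilon>0$ is small. We work on this event and on that of Lemma 1(a).

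Fix $\iota>0$. There are $e^{o_\iota(1)N}$ supports of size below $\iota N$. Supports of size above $(\phi_c+\iota)N$ carry no stable state, since $J_S$ then has at least two negative eigenvalues.

For any other $S$, rescale the stable state so that $\|x\|=1$. It is a non-degenerate zero of the map $(x_S,y_{S^c},\lambda)\mapsto Jx-\lambda-y$, with $\lambda$ and $\|y\|$ bounded. Almost surely $y>0$ off $S$. By interlacing, the Jacobian is at most $\exp N[D_\phi(b_\phi)+o_\iota(1)]$, where $\phi=\min(|S|/N,\phi_c)$.

By the area formula and Fatou's lemma, the probability of such a zero is at most this Jacobian bound times the integral of the density of $Jx$ at $\lambda+y$. Split the range of $(b,\lambda)$ into polynomially many small cells, and thicken the sphere to a shell of width $1/N$. In each cell the factor $\prod_i g_{v(b)}(bx_i-y_i-\lambda)$ of Lemma 1(b) integrates to at most $b^{-|S|}$ times the Gaussian measure of the orthant belonging to $S$. These measures sum to at most one over $S$. The expected count is therefore at most
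$$\exp N\Big[\sup_{\phi\le\phi_c,\ b}\big(D_\phi(b_\phi)-D_\phi(b)\big)+o_\iota(1)\Big].$$

For $b\ge b_c$ the difference is non-positive. For $b=b_c(1-t)<b_c$ it is at most
$$\int_b^{b_c}D_{\phi_c}'=k\phi_ct^3/3+O(t^4).$$
Markov's inequality gives (i) and the upper bound in (2). In the remaining case $\kappa\le0$ of (H), $J$ is positive semi-definite and $\mathcal N\le1$.

## 4. The effective single-species problem

### 4.1. Ansatz and self-consistency

From now on $\varepsilon>0$ is small. Set
$$p=\frac{3\varepsilon}{4k},\qquad \eta=\frac{9\varepsilon}{8},\qquad \delta=\sqrt2\,\pi\eta,\qquad \theta=\frac{2p}{3}\Big(\frac79-\sqrt\varepsilon\Big),\qquad U=\frac{\eta p^2}{9}=\frac{kp^3}{6}.$$
As in [6], let $f_j(a)=\int_{-\infty}^a(a-z)^jg(z)\,dz$.

A species carries a label $a\in\mathbb R$ and a field $h$. Given $a$, the field has density $\nu_a(h)$ proportional to $g(h-a)\exp(\theta1_{h>0}-t_ah)$, where $t_a$ is chosen so that the mean is $a$. Thus $\theta$ is a small bias towards survival.

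Write $z=h-a$, and let $1_S$ be the indicator of $h>0$. To first order in $\theta$ we have $\nu_a=g(z)(1+\theta\psi)$, where
$$\psi=1_S-f_0(a)-g(a)z .$$
We call a function of $a$ *localised* if it and its derivatives have Gaussian decay. All corrections to conditional moments caused by $\theta$ are localised.

The remaining parameters are $b_0,b_1$ and $\Delta$. Put
$$x=h_+/b_1,\qquad y=h_-,\qquad m=\mathbb E[x|a],\qquad n=\mathbb E[y|a],\qquad X=x-m,\qquad Y=y-n,$$
so that $z=b_1X-Y$. The law of $a$ is defined by
$$b_0m(a)-n(a)=\lambda+\zeta,\qquad\lambda=\Delta/\delta,\qquad\zeta\sim N(0,\delta^{-2}).$$
For $b_0$ near $b_1$ the left side is increasing in $a$, and $m=F(\lambda+\zeta)$ for a smooth Lipschitz function $F$. Let
$$\phi=\mathbb E1_S,\qquad Q=\mathbb EX^2,\qquad K=\mathbb E[mn]=-\mathbb E[XY],\qquad A=v(b_1)Q .$$
We impose
$$K=-QR(b_1),\qquad \mathbb EF'=\chi(b_0),\qquad \delta^2v(b_0)\,\mathbb Em^2=1.\tag5$$

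We shall need the following integrals, in which $[f]=\sqrt\pi\int f(a)\,da$:
$$[f_0(1-f_0)]=[gf_1]=1,\qquad [g^2]=[agf_0]=\tfrac12,\qquad [a^2g^2]=\tfrac14,\qquad[af_1(1-f_0)]=\tfrac13 .\tag6$$
If $z,z'$ are standard Gaussians with correlation $1-r^2$, then also
$$[\mathbb P(a+z>0>a+z')]=\big[g\,\mathbb E((a+z')_+\,|\,a+z=0)\big]=r,\qquad[\mathbb E(a+z)_+(a+z')_-]=\tfrac23r^3.\tag7$$
Those that are not immediate follow by integrating over $a$ first, which leaves a moment of $(z-z')_+$.

**Lemma 2.** *For small $\varepsilon$, equations* (5) *have a solution with*
$$b_1=b_c(1-p)+O(\varepsilon^2),\qquad b_0=b_c(1-\tfrac43p)+O(\varepsilon^2),\qquad\Delta=O(\varepsilon).$$
*It satisfies*
$$v(b_0)\,\mathbb EF'^2<1,\qquad 0<\phi_c-\phi=O(\varepsilon^{5/2}),\qquad A=1+O(\varepsilon^2),$$
*and the density of $a$ is*
$$\sqrt\pi\,\eta\,\big(1-\tfrac p3f_0(a)+O(\varepsilon^2(1+a^2))\big).\tag8$$

*Proof.* Let $(b_0,b_1,\Delta)$ range within $O(\varepsilon)$ of $(b_c,b_c,0)$. A localised function $f$ then has mean $\eta[f]+O(\varepsilon^2)$. Hence $K=2\eta/(3b_c)+O(\varepsilon^2)$ and $Q=1/(2b_c^2)+O(\varepsilon)$.

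The function $b_0F(t)-t_+$ has Gaussian decay. So $b_0\mathbb EF'=f_0(\Delta)+O(\varepsilon^2)$ and $\delta^2b_0^2\mathbb Em^2=f_2(\Delta)+O(\varepsilon^2)$. By (4), and up to continuous errors $O(\varepsilon^2)$, equations (5) read
$$1-\frac{b_1}{b_c}=p,\qquad\frac{\Delta}{\sqrt{2\pi}}=-\varepsilon,\qquad\frac12+\frac{2\Delta}{\sqrt{2\pi}}=\phi_c-k\Big(1-\frac{b_0}{b_c}\Big).$$
This linear system is non-degenerate, so Brouwer's theorem gives the stated solution.

Put $M=b_1m$ and $\omega=1-b_0/b_1=p/3+O(\varepsilon^2)$. Then $b_0m-n=a-\omega M$, which gives (8) and
$$b_0F'=M'-\frac{\omega M'(1-M')}{1-\omega M'}.$$
The difference $M'-f_0$ is localised, is $O(\theta)$, and has integral zero. Therefore
$$b_0\mathbb EF'=\mathbb Ef_0-\eta p/3+O(\varepsilon^3),\qquad\phi=\mathbb Ef_0+\theta\eta/2+O(\varepsilon^3).$$
By (4) and (5), $b_0\mathbb EF'=\phi_c-\frac{16}{27}\eta p+O(\varepsilon^3)$. It follows that $\phi_c-\phi=\eta p\sqrt\varepsilon/3+O(\varepsilon^3)$.

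Next, $b_0^2\mathbb EF'^2=\phi_c-\eta+O(\varepsilon^2)$, whereas $b_0^2/v(b_0)=\phi_c-\varepsilon+O(\varepsilon^2)$. Since $\eta>\varepsilon$, we get $v(b_0)\mathbb EF'^2<1$.

Finally, $b_1\mathbb E[Xz]=\phi+O(\varepsilon^2)$ by Gaussian integration by parts. The first equation in (5) gives $\mathbb E[Xz]=\chi(b_1)A$. Hence $A=1+O(\varepsilon^2)$. ∎

### 4.2. Construction of the centre

We now realise the labels in the system of $N$ species.

**Lemma 3.** *For every $\iota>0$ there are an integer $L$, a $\sigma$-field $\mathcal F$ and $\mathcal F$-measurable vectors $\zeta^0,\dots,\zeta^{L+1}$ whose joint empirical law converges in probability, with second moments, to a non-degenerate centred Gaussian law with variances $\delta^{-2}$. There is also a matrix $J'$, independent of $\mathcal F$, from the same ensemble as $J$ (with $L+1$ fewer traits in* (H)*).*

*Put $m^j=F(\lambda+\zeta^j)$, and let $\Pi$ project onto the orthogonal complement of $m^0,\dots,m^L$. Then w.h.p.:*

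(a) *The vectors $m=m^L$ and $n=b_0m-\lambda-\zeta^L$ satisfy $\|Jm-\lambda-n\|\le\iota$.*

(b) *$J-\Pi J'\Pi$ is $\mathcal F$-measurable, has bounded norm, and has range in the span of the $m^j$ and $\zeta^j$.*

(c) *Uniformly over unit vectors $w$,*
$$\langle w,(J-\Pi J'\Pi)w\rangle\ge2b_c\|w-\Pi w\|^2-2\langle e_0,w\rangle-o(1).$$
*Here $e_0=e_0(w)$ is a linear combination of the $\zeta^j$, with $\|e_0\|^2=v_c\|w-\Pi w\|^2+o(1)$.*

*Proof.* Take $\zeta^0$ Gaussian and independent of $J$. Put $\chi_0=\chi(b_0)$, $m^{-1}=0$ and $q^{-1}=0$, and iterate
$$\text{(G):}\quad\zeta^{j+1}=-Wm^j-\chi_0m^{j-1},$$
$$\text{(H):}\quad(1+\chi_0)q^j=Gm^j+\chi_0q^{j-1},\qquad\zeta^{j+1}=-G^Tq^j+(b_0+\kappa)m^j .$$
By (5) these are approximate message passing iterations. The state evolution theorem [16,22] says that the empirical law of $(\zeta^j)_{j\ge1}$ is asymptotically centred Gaussian and independent of $\zeta^0$, with
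$$\langle\zeta^{j+1},\zeta^{l+1}\rangle=v(b_0)\langle m^j,m^l\rangle+o(1).$$
In (H) this is also the limit of $\langle q^j,q^l\rangle$. The variances stay at $\delta^{-2}$ by (5). Non-degeneracy follows by induction, because $F$ is not constant.

The correlation of successive iterates evolves by a convex increasing map of $[0,1]$. This map fixes $1$ and has slope $v(b_0)\mathbb EF'^2<1$ there. So the correlation tends to one, and (a) holds for large $L$.

Let $\mathcal F$ be generated by the iteration. In (G), the block $\Pi W\Pi$ is conditionally a fresh Gaussian block. In (H), let $\Pi_q$ project onto the span of the $q^j$. Then $(1-\Pi_q)G=(1-\Pi_q)G\Pi$ is conditionally fresh. Completing these blocks with independent Gaussians defines $J'$ and proves (b). In (H),
$$J-\Pi J'\Pi=G^T\Pi_qG-\kappa(1-\Pi).$$

For (c), write $w_0=w-\Pi w=\sum_j t_jm^j$. In (G) take $e_0=\sum_j t_j\zeta^{j+1}$. Gaussian integration by parts gives $\langle m^l,\zeta^{j+1}\rangle=\chi_0\langle m^{l-1},m^j\rangle+o(1)$. Hence
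$$2\langle w,Ww_0\rangle-\langle w_0,Ww_0\rangle=-2\langle e_0,w\rangle+o(1),$$
which is the claim, since $b_c=u$.

In (H) multiply $\sum_j t_j\zeta^{j+1}$ and $\sum_j t_jq^j$ by $(\kappa/v(b_0))^{1/2}$ to obtain $e_0$ and $q$. Then $G^Tq=\sqrt{\alpha\kappa}\,w_0-e_0$ and $\|q\|^2=\kappa\|w_0\|^2+o(1)$. Now use $\|\Pi_qGw\|^2\ge2\langle G^Tq,w\rangle-\|q\|^2$. ∎

In sections 5 and 6 we condition on a typical realisation of $\mathcal F$. The vector $\zeta^L$ assigns a label $a_i$ to each species. Any $h\in\mathbb R^N$ then defines vectors $x,y,X,Y$ as in section 4.1, and a support $S=\{i:h_i>0\}$.

Let $\mathcal T$ be the set of $h$ for which the empirical law of $(\zeta^0_i,\dots,\zeta^{L+1}_i,h_i)$ is close, in quadratic Wasserstein distance, to the law in which $h$ is drawn from $\nu_a$ given the $\zeta^j$. The tolerance tends to zero slowly enough that $\bigotimes_i\nu_{a_i}(\mathcal T)\to1$.

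For $h\in\mathcal T$, both $X$ and $Y$ are asymptotically orthogonal to all $m^j$ and $\zeta^j$. If $\|J'\|$ is bounded, Lemma 3 therefore gives
$$J'X=Y+o(1)\quad\Longrightarrow\quad\|Jx-\lambda-y\|\le\iota+o(1).\tag9$$
We shall count solutions of the equation on the left.

## 5. Local stability

**Lemma 4.** *There are $\gamma,\beta>0$, depending on $\varepsilon$ but not on $\iota$, with the following property. Take $h\in\mathcal T$ and condition on a value $J'X=Y+o(1)$. Then w.h.p., uniformly in $h$:*

(a) *$\langle w,Jw\rangle\ge\gamma\|w\|^2$ for all $w$ of zero sum with at most $\beta N$ non-zero entries outside $S$;*

(b) *$\|J'\|=O(1)$ and $\det J'_S=\exp[ND_\phi(b_\phi)+o(N)]$;*

(c) *$\langle w,J'w\rangle\ge-\sqrt\varepsilon\|w\|^2$ for all $w$ with at most $\varepsilon^{3/4}N$ non-zero entries outside $S$.*

*Proof.* Let $\|w\|=1$ and write $\Pi w=\vartheta X+w''$ with $w''\perp X$. Under the conditioning,
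$$\langle\Pi w,J'\Pi w\rangle\ge2\vartheta\langle w,Y\rangle-\vartheta^2\langle X,Y\rangle+\langle w'',J''w''\rangle-o(1),$$
where $J''$ is an unconditioned matrix of the same ensemble and $J'-J''$ has bounded rank and norm. In (G) this is an identity. In (H), writing $J'=G'^TG'-\kappa$, split off the direction $G'X$ in trait space and bound the square of that component below by a tangent line.

Combine this with Lemma 3(c), and apply Lemma 1(c) to $J''$. Put
$$z_c=b_cX-Y,\qquad e=e_0+\sqrt{v_c}\,\|w''\|\zeta' .$$
Then $\|e\|^2=v_c(1-\vartheta^2Q)+o(1)$, and it suffices to bound below
$$b_c\|w\|^2-2\langle w,e+\vartheta z_c\rangle+\chi(b_c)\|e\|^2+\vartheta^2\langle X,z_c\rangle .\tag{10}$$

The vector $e$ ranges over a bounded set in a space of fixed dimension. Empirical averages may therefore be replaced by expectations, uniformly in $w$. In the limit $e=t\hat\zeta+e_\perp$, where $\hat\zeta=\delta\zeta^L$ and $e_\perp$ is a centred Gaussian independent of $(a,h)$.

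Keep $e$ and $\vartheta$ fixed, and minimise (10) freely over zero-sum $w$ supported on $S$. After multiplication by $b_c$ the result is
$$(\phi_c-\phi)\mathbb Ee^2+\Omega\vartheta^2+t^2\mathbb E[(1-\hat\zeta^2)1_S]-2t\vartheta\,\mathbb E[\hat\zeta z_c1_S]+\frac{\big(t\,\mathbb E[\hat\zeta1_S]+\vartheta\,\mathbb E[z_c1_S]\big)^2}{\phi},\tag{11}$$
where $\Omega=\mathbb E[z_c(b_cX-z_c1_S)]$.

Since $b_cX-z_c1_S=-b_cm+(b_cm-n)1_S$ and $\mathbb E[z_c|a]=0$, we have $\Omega=\mathbb E[(b_cm-n)z_c1_S]$. To first order in $\varepsilon$,
$$b_cm-n=a+pf_1,\qquad\mathbb E[z_c1_S|a]=g+pf_1(1-f_0)+\theta\big(g(1-2f_0)+ag^2\big).$$
The leading product $ag$ has integral zero. Equations (6) and (8) give
$$\Omega=\eta\Big(-\frac p6+\frac{4p}3-\frac{3\theta}4\Big)+O(\varepsilon^3)=\frac79\eta p+O(\varepsilon^{5/2}).$$

The function $\mathbb E[z_c1_S|a]$ is localised, and $\hat\zeta=O(\varepsilon(1+|a|))$. Also $1_S$ agrees with $1_{\hat\zeta>0}$ outside an event of probability $O(\varepsilon)$. The other coefficients in (11) thus satisfy
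$$\mathbb E[z_c1_S]=O(\varepsilon),\qquad\mathbb E[\hat\zeta z_c1_S]=O(\varepsilon^2),$$
$$\mathbb E[(1-\hat\zeta^2)1_S]=O(\varepsilon),\qquad\mathbb E[\hat\zeta1_S]=(2\pi)^{-1/2}+O(\varepsilon).$$

Let $t'$ be the expression squared in the last term of (11), so that $t=O(|t'|+\varepsilon|\vartheta|)$. The last three terms together are at least $t'^2-O(\varepsilon^3)\vartheta^2$. Hence (11) is at least $(\phi_c-\phi)\mathbb Ee^2+\Omega\vartheta^2/2$. This is bounded below by a positive constant, because $\mathbb Ee^2=v_c(1-\vartheta^2Q)$.

The limiting variables $e$ and $z_c$ have sub-Gaussian tails, uniformly in $\varepsilon$ and $L$. Enlarging $S$ by any $\beta N$ indices therefore lowers the minimum by $O(\beta\log(1/\beta))$. This proves (a).

Now repeat the argument for $J'$ alone, without $\Pi$, $e_0$ or the zero-sum condition. Only the first two terms of (11) remain. Taking $\beta=\varepsilon^{3/4}$ gives (c). Taking $\beta=0$ shows that the spectrum of $J'_S$ is positive and bounded away from zero. Then (b) follows from Lemma 1(a) for $J''$ and interlacing. ∎

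## 6. Moments of the number of solutions

### 6.1. First moment

Call $h$ *good* if the three conclusions of Lemma 4 hold. Let $\varpi$ be the uniform probability density on the ball $\{\sum_iw_i^2\le1\}$. Define
$$\mathcal Z=\sum_S\int_{h\in\mathcal T}1_{h\text{ good}}\ \det J'_S\ \varpi(J'X-Y)\,dx_S\,dy_{S^c},$$
where each integral runs over the orthant belonging to $S$. On that orthant $J'X-Y$ is affine, with Jacobian $|\det J_S'|$. Each support thus contributes at most one. So $\mathcal Z$ is a lower bound on the number of supports carrying a good $h\in\mathcal T$ with $J'X=Y+o(1)$.

Let $\ell=\log(\nu_a(h)/g_A(z))$. On $\mathcal T$ we have $\sum_i\ell_i=N\mathbb E\ell+o(N)$. By the first equation in (5), Lemma 1(b) applies with $b=b_1$. Together with Lemma 4 it gives
$$\mathbb E\mathcal Z=e^{N\Sigma+o(N)},\qquad\Sigma=D_\phi(b_\phi)-D_\phi(b_1)-\mathbb E\ell .$$

By (4) and Lemma 2, $D_\phi(b_\phi)-D_\phi(b_1)=U+O(\varepsilon^{7/2})$. By (6), $\mathbb E\ell=\theta^2\eta/4+O(\varepsilon^4)$. Hence
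$$\Sigma=\big(1-(7/9)^2\big)U+O(\varepsilon^{7/2})=\frac{\varepsilon^3}{36k^2}+O(\varepsilon^{7/2}).\tag{12}$$

### 6.2. Pairs of solutions

For $h,h'\in\mathcal T$ define
$$s=1-r^2=\frac{\langle X,X'\rangle}{Q},\qquad T_i=\frac{x_iy_i'+x_i'y_i}{2r^2},\qquad\tau=\frac1N\sum_iT_i .$$
The quantities $r,T,\tau$ are used only when $s<1$. We make three reductions.

First, the double integral of $\langle X,X'\rangle$ against any measure is non-negative, and $s\le1+o(1)$. So $\mathcal Z^2$ is at most $O(\sqrt N)$ times the contribution of pairs with $s\ge-N^{-1/2}$.

Second, if $s$ is close to one, then $S$ and $S'$ differ in a small fraction of places. There is thus $s_0<1$ such that pairs with $s>s_0$ contribute at most $e^{N\Sigma/2}\mathcal Z$.

Third, $S$ and $S'$ each differ from $\{i:a_i>0\}$ in $O(\varepsilon N)$ places. Lemma 4(c), applied to $x-x'$, shows that the remaining good pairs have $0\le\tau\le O(\sqrt\varepsilon)$.

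Apply Lemma 1(b) to $(X\pm X')/\sqrt2$ and $(Y\pm Y')/\sqrt2$. The off-diagonal overlaps are $o(1)$, because $J'$ is symmetric and $h,h'\in\mathcal T$. The parameters are $Q_\pm=Q(1\pm s)$ and $b_\pm$, where
$$R(b_-)=-\tau/Q,\qquad(1+s)R(b_+)+(1-s)R(b_-)=2R(b_1).\tag{13}$$
The restriction to a hyperplane costs only a polynomial factor when integrated against $\varpi\otimes\varpi$.

Let $B$ be the $2\times2$ matrix with eigenvalues $b_\pm$ on the vectors $(1,\pm1)$, and put $\bar b=(b_++b_-)/2$. For a single species, the map
$$(x,y,x',y')\mapsto B(x,x')-(y,y')$$
is a bijection from pairs of complementary non-negative pairs onto $\mathbb R^2$. Its Jacobian is $b_+b_-$, $\bar b$ or $1$, according as the species survives in both, one or neither of the states. We write this as $(b_+b_-)^{(1_S+1_{S'})/2}e^{\Lambda}$, where
$$\Lambda=\tfrac12\log\big(\bar b^2/(b_+b_-)\big)\,1_{S\triangle S'} .$$

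Let $\mathbb E_*$ refer to the law under which, given $a$, the vector $B(X,X')-(Y,Y')$ is centred Gaussian with independent components of variances $v(b_\pm)Q_\pm$ along $(1,\pm1)/\sqrt2$. By (13), each of its two coordinates has variance $A$. The expected weight of pairs with given $(r,\tau)$ is at most
$$\exp\Big\{N\big[2D_\phi(b_\phi)-D_\phi(b_+)-D_\phi(b_-)+o(1)\big]-\sum_i\Lambda_i\Big\}$$
times the product of these single-species laws.

We bound the integral by an exponential tilt. Put
$$\rho=(1-r)^2,\qquad d=2-r^2,\qquad\theta_r=\frac{\theta-2pr\rho/d}{1+\rho},$$
$$H=\ell+\ell'+(\theta_r-\theta)(\psi+\psi')+(\tau-Kr)T .$$
On the pairs considered, $N^{-1}\sum_iH_i=\bar H+o(1)$, where
$$\bar H=2\mathbb E\ell+2(\theta_r-\theta)\mathbb E\psi+(\tau-Kr)\tau .$$

Split the range of $(r,\tau)$ into polynomially many small cells. In each cell insert the factor $\exp(\sum_iH_i-N\bar H)=e^{o(N)}$, and then drop all restrictions on the pair. The cell contributes at most $e^{N\Phi(r,\tau)+o(N)}$, where
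$$\Phi(r,\tau)=2D_\phi(b_\phi)-D_\phi(b_+)-D_\phi(b_-)-\bar H+\mathbb E\log\mathbb E_*\big[e^{H-\Lambda}\,\big|\,a\big].\tag{14}$$

### 6.3. Independent pairs dominate

**Lemma 5.** *For small $\varepsilon$, $\Phi(r,\tau)\le2\Sigma$ whenever $0<r\le1$ and $0\le\tau\le O(\sqrt\varepsilon)$.*

*Proof. Step 1: the independent point.* At $(r,\tau)=(1,K)$ we have $b_\pm=b_1$, $\Lambda=0$ and $H=\ell+\ell'$. The tilted law is $\nu_a\otimes\nu_a$, and $\Phi=2\Sigma$.

The gradient of $\Phi$ also vanishes there, exactly. To see this, write (14) as an integral over $(x,y,x',y')$. The coefficients of $\psi+\psi'$, of $T$ and of $1_S+1_{S'}$ multiply constraints that $\nu_a\otimes\nu_a$ satisfies on average, so varying them has no first-order effect. The remaining dependence is a sum of one function of $(b_+,Q_+)$ and the same function of $(b_-,Q_-)$, because the $\pm$ components have equal second moments under $\nu_a\otimes\nu_a$. By (13) these two arguments move in opposite directions to first order.

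*Step 2: regularity.* Let $h^+$ and $h^-$ be the sum and difference coordinates of $B(x,x')-(y,y')$. Under $\mathbb E_*$, $h^-$ is $r$ times a non-degenerate Gaussian. The four survival patterns are wedges bounded by half-lines $h^+=\mathrm{const}\cdot|h^-|$. On each wedge $H$ is a quadratic polynomial, whose quadratic part is small in standardised variables.

The term $T$ is non-zero only on $S\triangle S'$. There the substitution $h^+=t|h^-|$, with $t$ in a bounded interval, removes the factor $r^{-2}$. The conditional expectation in (14) is therefore smooth in $r$, down to $r=0$, and in the small parameters.

The sum $\ell+\ell'$ contains the term $\frac12(A^{-1}-1)(z^2+z'^2)+\log A$, whose coefficients are $O(\varepsilon^2)$. All other contributions to the logarithm in (14) are localised in $a$, and gain a factor $O(\varepsilon)$ on averaging. The Taylor expansions below are consequently uniform on $0\le r\le1$, and their error bounds also hold for two derivatives in $r$.

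*Step 3: dependence on $\tau$.* The term $-(\tau-Kr)\tau$ has second derivative $-2$. All other terms have second derivative $O(\sqrt\varepsilon)$. Thus $\partial_\tau^2\Phi\le-1$.

At $\tau=Kr$ we have $D_\phi'(b_\pm)=O(\varepsilon^2)$, and (7) gives $\mathbb E_*T=Kr+O(\varepsilon^2)$. Hence $\partial_\tau\Phi(r,Kr)=O(\varepsilon^2)$. By step 1 this derivative vanishes at $r=1$, so it is in fact $O(\varepsilon^2(1-r))$. We conclude that
$$\Phi(r,\tau)\le\Phi(r,Kr)+O(\varepsilon^4)\rho .\tag{15}$$

*Step 4: expansion at $\tau=Kr$.* Put $j=r^2(1-r)/d$. Equation (13) gives
$$b_-=b_c(1-pr)+O(\varepsilon^2),\qquad b_+=b_c\big(1-p(1+j)\big)+O(\varepsilon^2).$$
The terms of (14) involving $D_\phi$ therefore sum to $U((1+j)^3+r^3)+O(\varepsilon^{7/2})$. Also
$$B_{12}/\bar b=-p(1-r)/d+O(\varepsilon^2).$$
By (7) the event $S\triangle S'$ has probability $2\eta r+O(\varepsilon^2)$, so $\mathbb E_*\Lambda=9Ur\rho/d^2+O(\varepsilon^4)$.

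Up to a function of $a$, which cancels in (14), $H$ equals $\theta_r(\psi+\psi')$ plus terms linear and quadratic in $z,z'$ with coefficients $O(\varepsilon^2)$. The linear coefficients are localised. By (13), $(1+s)b_++(1-s)b_-=2b_1+O(\varepsilon^2)$, which gives $\mathbb E_*z^2=\mathbb Ez^2+O(\varepsilon^2)$. These extra terms thus contribute $O(\varepsilon^4)$.

Write $(h_1,h_2)=B(x,x')-(y,y')$. Then $x>0$ exactly when $h_1>(B_{12}/\bar b)(h_2)_+$. Under $\mathbb E_*$, $h_1$ has conditional mean $a+(b_+-b_1)m$ and variance $A$. From (6) and (7),
$$\mathbb E_*\psi=\eta p\Big(-j+\frac{r(1-r)}d\Big)+O(\varepsilon^3)=\frac{\eta pr\rho}{d}+O(\varepsilon^3),$$
$$\mathbb E\psi=\frac{\theta\eta}2+O(\varepsilon^3),\qquad\mathbb E\,\mathrm{Var}_*(\psi+\psi'\,|\,a)=\eta(1+\rho)+O(\varepsilon^2).$$
The first two cumulants of $H$, less $\bar H$, add up to $-\frac12\theta_r^2\eta(1+\rho)+O(\varepsilon^4)$. Higher cumulants and cross terms with $\Lambda$ are $O(\varepsilon^4)$.

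Using (12) we obtain $\Phi(r,Kr)=2\Sigma-U\Psi(r)+O(\varepsilon^{7/2})$, where
$$\Psi=2-(1+j)^3-r^3+\frac{9r\rho}{d^2}+\frac{2(7/9-3r\rho/d)^2}{1+\rho}-2\Big(\frac79\Big)^2 .$$
Both $\Psi$ and $\Phi(r,Kr)-2\Sigma$ vanish at $r=1$ together with their first derivatives. By step 2 the error is therefore $O(\varepsilon^{7/2})\rho$.

*Step 5: positivity.* Expanding,
$$\frac{d\,\Psi}{\rho}=2+4r+2r^2+r^3+\frac{9r-(3+j)r^4}{d}-\frac{\frac{98}{81}d+\frac{28}3r-18r^2\rho/d}{1+\rho}.$$
On $[0,1]$ we have $0\le j\le1$, so the first fraction is at least $9r/2$. Also $d/(1+\rho)\le1+r$ and $98/81<5/4$. Hence
$$\frac{d\,\Psi}{\rho}\ge\frac34-\frac{25}{12}r+2r^2>\frac15 ,$$
and $\Psi\ge\rho/10$. Since $U$ is of order $\varepsilon^3$, this dominates the errors in step 4 and in (15). ∎

By continuity of $\Phi$, the overlaps $-N^{-1/2}\le s<0$ change the exponent by $o(N)$. We have shown that
$$\mathbb E\mathcal Z^2\le e^{o(N)}\big(e^{2N\Sigma}+e^{N\Sigma/2}\,\mathbb E\mathcal Z\big).$$
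The Paley–Zygmund inequality now gives
$$\mathbb P\big(\mathcal Z\ge e^{N\Sigma-o(N)}\big)\ge e^{-o(N)}.\tag{16}$$

## 7. Exact stable states

### 7.1. Removing the error

The next lemma is deterministic and does not require symmetry.

**Lemma 6.** *Given $\gamma,\beta,\beta',C>0$, there are $\iota_0,C',r_0>0$ with the following property. Let $x^0$ lie in the simplex and have support $S$, with $|S|\ge N/4$ and $\|x^0\|\le C$. Let $y^0\ge0$ vanish on $S$ and exceed $2\beta'$ at all but $\beta N/4$ of the other indices. Suppose that a real matrix $\tilde J$ with $\|\tilde J\|\le C$ satisfies the inequality of Lemma* 4(a), *and that for some scalar $\lambda^0$*
$$\|\tilde Jx^0-\lambda^0-y^0\|\le\iota\le\iota_0 .$$
*Then $\tilde J$ has a stable state with gap $\gamma$ and $\|x-x^0\|+\|y-y^0\|\le C'\iota$. It satisfies $\langle x'-x,\tilde Jx'\rangle\ge\frac\gamma2\|x'-x\|^2$ for all $x'$ in the simplex within distance $r_0$ of $x$.*

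*Proof.* Consider any complementary pair $(x,y)$, with $x$ in the simplex, such that $y_i>\beta'$ at all but $\beta N/2$ indices outside $S$. We claim that
$$\langle w,\tilde Jw\rangle+\langle y,w\rangle\ge\tfrac\gamma2\|w\|^2\tag{17}$$
whenever $x+w$ is in the simplex and $\|w\|\le r_0$.

For $t>0$, let $w_2$ be the restriction of $w$ to $\{i\notin S:\ y_i>\beta',\ w_i\le t\}$. Since $y_iw_i\ge0$ for all $i$, we have $\langle y,w\rangle\ge(\beta'/t)\|w_2\|^2$.

Add a multiple of $1_S$ to $w-w_2$ to obtain a zero-sum vector $w_1$. Then $\|w-w_1\|\le3\|w_2\|$. If $r_0^2\le t^2\beta/2$, then $w_1$ has at most $\beta N$ non-zero entries outside $S$. So
$$\langle w,\tilde Jw\rangle\ge\tfrac\gamma2\|w\|^2-C_1\|w_2\|^2,$$
with $C_1$ depending only on $\gamma$ and $C$. Taking $t=\beta'/C_1$ proves (17).

Let $\mathcal C$ be the part of the simplex within distance $r_0$ of $x^0$. By Brouwer's theorem there is $x\in\mathcal C$ with $\langle x'-x,\tilde Jx\rangle\ge0$ for all $x'\in\mathcal C$. Take $x'=x^0$ and apply (17) to $(x^0,y^0)$. This gives $\|x-x^0\|\le2\iota/\gamma<r_0$.

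The distance constraint is thus inactive, and $x$ solves (1) for $\tilde J$. Its multiplier $\langle x,\tilde Jx\rangle$ differs from $\lambda^0$ by at most a constant times $\iota$, so $y$ is equally close to $y^0$. For small $\iota_0$ the pair $(x,y)$ therefore satisfies the hypothesis of (17). Both the gap and the last assertion follow. ∎

*End of the proof of the theorem.* Fix $\varepsilon$ and $\iota$. By (9) and (16), with probability at least $e^{-o(N)}$ there are $e^{N\Sigma-o(N)}$ supports that carry a good approximate fixed point of $J$. Rescale these points to the simplex.

By Gaussian concentration, the matrix $G$ or $W$ lies w.h.p. within Hilbert–Schmidt distance $o(1)$ of any given set of probability $e^{-o(N)}$, since its entries have variance of order $1/N$. So w.h.p. $J$ is within $o(1)$, in operator norm, of a matrix with that many good approximate fixed points.

Let $\|\tilde J-J\|\le\iota$. Lemma 6 applies to $\tilde J$ and each of these points, with gap $\gamma/2$ and with residual at most a constant times $\iota$. Its constants do not depend on $\iota$. A suitable $\beta'$ exists because the law of $h$ has no atom at zero.

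Suppose two of the resulting stable states are within distance $\iota$. Then the corresponding vectors $h,h'$ are within a constant times $\iota$, so their supports differ in $o_\iota(1)N$ places. A greedy selection leaves $e^{N(\Sigma-o_\iota(1))}$ stable states at mutual distance at least $\iota$. Choose $\iota$ so that the loss in the exponent is below $\varepsilon^4$. By (12), this proves (iii) and the lower bound in (2). ∎

### 7.2. Effects of dilution

As in [6], replace $J_{ij}$ in (H) by $\tilde J_{ij}=c_{ij}J_{ij}/c$, with $c_{ii}=1$. Each link $c_{ij}\in\{0,1\}$ is present with probability $c$. Different unordered pairs are independent, and the correlation between $c_{ij}$ and $c_{ji}$ is arbitrary.

**Corollary.** *For Gaussian traits, $\alpha>1/2$ and $0<\varepsilon<\varepsilon_0$, there is $c_0<1$ such that the following holds. For every $c\ge c_0$ and every symmetry of the dilution, the diluted system has exponentially many asymptotically stable fixed points w.h.p.*

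*Proof.* Take $c\ge1/2$ and condition on the traits. Each strictly triangular part of $\tilde J-J$ has independent centred entries. W.h.p. they are $O(\sqrt{\log N/N})$, and their variances have row and column sums $O(1-c)$.

By [23], such a matrix has norm $O(\sigma+\sigma_*\sqrt{\log N})$ w.h.p., where $\sigma^2$ bounds these sums and $\sigma_*$ bounds the entries. The diagonal changes by $O(1-c)$. Thus $\|\tilde J-J\|=O(\sqrt{1-c})+o(1)$, and part (iii) of the theorem applies. ∎

Part (iii) also shows that the lower bound is unaffected by setting $J_{ii}=2u$ exactly.

### 7.3. Lotka–Volterra systems

The symmetric system of [8], without noise or immigration, is $\dot x_i=x_i(1-(\mathcal Mx)_i)$. Its matrix is $\mathcal M=\sigma\tilde J+\mu11^T/N$, where $\tilde J$ is the matrix (G) with $2u=1/\sigma$ and with diagonal set to $2u$.

The states constructed above have $\|x\|=O(1)$ and multiplier $\lambda=O(\varepsilon)$ after rescaling to the simplex. Fix $\mu>0$ and take $\sigma$ slightly above $1/\sqrt2$. Then $x/(\mu+\sigma\lambda)$ is an uninvadable Lotka–Volterra equilibrium.

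On its support, $x$ is $\mathcal M$-orthogonal to the zero-sum vectors, and $\langle x,\mathcal Mx\rangle=\mu+\sigma\lambda>0$. The interaction matrix of the survivors is therefore positive definite, uniformly in $N$. So w.h.p. exponentially many equilibria are stable without being marginal.

## 8. Concluding remarks

In both ensembles, the point at which the ergodic theory predicts the onset of memory is exactly the point at which the typical number of stable states becomes exponential. The rate vanishes there with exponent three. Exponentially many of the states have a gap, so the description of all equilibria as marginal in [8] cannot hold literally. The gap also produces a multistable phase under weak asymmetric dilution, which was not anticipated in [6].

We do not claim that a trajectory started at random reaches one of these states. Results for spin glasses suggest that the dynamics avoids states with a gap [24]. Our theorem is therefore compatible with the marginal stability seen in simulations.

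The two constants in (2) differ by a factor of six, and we have not determined the true one. The lower bound is restricted to an interval below $u^\star$ and, for Hebbian couplings, to $\alpha>1/2$. Binary traits should lead to the same count, but the proof uses Gaussian conditioning and does not cover them.
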